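# THE DEPTH AT WHICH A RANDOM NET OF PARITY ORGANS CEASES TO BE ONE-TO-ONE

Claude

*Autonomous unpublished manuscript*

Horibe [1] argues that a layered random net of parity organs becomes one-to-one when its width and depth are both large. At a given width, however, further layers can only merge patterns. This paper asks how deep the net may be, and finds the exact exponential order for noiseless organs with any fixed odd number $s\ge3$ of input lines.

A net of width $N$ keeps almost all of $2^{\alpha N}$ well separated patterns apart up to depth $e^{(T(\alpha)+o(1))N}$, and no further. The function $T$ is defined in section 2, and the theorems are stated in sections 9 and 10.

## 1. The question and earlier work.

The net has layers $0,1,\dots,L$ of $N$ points each. Every point of layer $l\ge1$ is an organ which emits the sum mod 2 of its $s$ input lines. The lines are attached independently and uniformly to points of layer $l-1$. Thus the layers act by independent sparse matrices $A_l$ over $\mathbb F_2$. With $\Pi_L=A_L\cdots A_1$, the net has $2^{\operatorname{rank}\Pi_L}$ possible outputs. We shall find this rank when $L$ is exponential in $N$. It is then governed by very rare stretches of wiring.

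For one sparse matrix the typical rank is known in great generality [2]. The exponential order of the expected number of null vectors, that is, of $\mathbb E\,2^{-\operatorname{rank}}$, is also known [3], [4]. We need $\mathbb E\,q^{-\operatorname{rank}}$ for real $q>1$, and for products. For one matrix with two entries in each row this is essentially the random-cluster model of [5]. For parity-check codes such moments were computed by the non-rigorous cavity method in [6].

For products of $L$ dense matrices with independent identically distributed entries, Nguyen and Van Peski [7] prove that the corank is $\log_2L+O(1)$ in probability when $L\le\exp((\log N)^{1-\varepsilon})$. On the present wiring, Makur, Mossel and Polyanskiy [8] show that width of order $\log L$ is what is needed to keep one bit with noisy majority organs. I know of no earlier determination of the rank of a sparse product at exponential depth.

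Three ideas are borrowed. The removal of short linear relations by a few random samples is the pinning method of [9], [2]. The exchange of organs for samples in section 3 is a discrete form of adaptive interpolation [10] and of the Hamilton–Jacobi method [11]. The fractional moments in section 7, and the form of $T$, follow Gallager [12].

## 2. Assumptions, and definition of the exponent.

**ASSUMPTION 1.** The odd number $s\ge3$ is fixed, $N\to\infty$, and $L=e^{(\tau+o(1))N}$ with $\tau>0$ fixed.

In statements about a pattern space $F\subset\{0,1\}^n$, layer 0 also consists of parity organs, wired at random to $n$ input points. The number $n$ may be much larger than $N$. For these statements only, we add

**ASSUMPTION 2.** $|F|=2^{(\alpha+o(1))N}$ with $\alpha>0$, and any two distinct patterns differ at $(1/2+o(1))n$ points, uniformly.

The second condition holds for patterns with stimulation area $1/2$ and intersecting areas tending to $1/4$. This is the limiting state in lemma 2 of [1].

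For $\theta>0$ and $0\le t\le1$ we write throughout
$$q=e^\theta,\quad c=q-1,\quad \kappa=1-1/q,\quad m=1-t,$$
$$g(t)=1-m^s,\qquad u(t)=-\log(1-\kappa g(t))=\theta-\log(1+cm^s).$$
Let $D(a\|b)=a\log\frac ab+(1-a)\log\frac{1-a}{1-b}$. A *path* is a sequence $t_0=1,t_1,t_2,\dots$ in $[0,1]$ tending to 0. Its *cost* is
$$S=\sum_{l\ge1}D\big(\kappa t_l\,\|\,\kappa g(t_{l-1})\big).$$
Let $\Lambda_K(\theta)$ be the least cost of a path with $t_l=0$ for $l>K$. It decreases with $K$ to a limit $\Lambda(\theta)$. By truncation, $\Lambda(\theta)$ is the infimum over all paths. Put $\Lambda(0)=0$ and
$$T(\alpha)=\max_{0\le\theta\le\log2}\{\Lambda(\theta)-\theta\alpha\}.\tag{1}$$

We shall also use *weighted* nets. In these the signals lie in some field, and each line multiplies its signal by a prescribed nonzero weight. "With high probability" means with probability tending to 1.

## 3. Passage through one layer.

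Let $\zeta_1,\dots,\zeta_N$ be random vectors over any field, with any joint law. A *sample* is $\zeta_i$ with a fresh uniform index $i$. An *organ* is a combination of $s$ fresh samples with prescribed nonzero weights. Let $U$ be the span of the first $j$ organs of a given list and of $k$ further samples. Put
$$G_j(k)=\log\mathbb E\,q^{-\dim U},\qquad y_j(k)=G_j(k+1)-G_j(k)\in[-\theta,0],$$
and interpolate $G_j$ linearly between integers. Constants in this section depend only on $s$ and $\theta$.

Define $\phi$ on $[-\theta,0]$ by $\phi(\log(1-\kappa t))=-u(t)$. Its derivative is
$$\phi'=s\Big(1-\frac{1-m^{s-1}}{1+cm^s}\Big),$$
which increases from 0 to $s$. Hence $\phi(y)=\max_{0\le p\le s}\{py-\phi^*(p)\}$, where the convex conjugate satisfies $\phi^*\ge0$ and $\phi^*(0)=\theta$.

Let $\langle\cdot\rangle$ be expectation under the law reweighted by $q^{-\dim U}$. Let $t$ be the fraction of indices $i$ with $\zeta_i\notin U$, and put $X=1-\kappa t$. Then $y_j(k)=\log\langle X\rangle$.

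Add $d$ samples, of which $\nu$ fall outside $U$. The dimension rises by at most $\nu$. It rises by at most $\nu-1$ if these $\nu$ samples are dependent modulo $U$. Let $\delta_d$ be the reweighted probability of such a dependence. Then
$$e^{G_j(k+d)-G_j(k)}\ge\langle X^d\rangle+cq^{-d}\delta_d .$$
The case $d=2$ shows that $G_j$ is convex. For $d=s$ the left side is at most $\langle X\rangle^s+s\omega$, where $\omega=y_j(k+s-1)-y_j(k)$. Since $x^s$ is strongly convex on $[1/q,1]$, both $\delta_s$ and the reweighted variance of $X$ are $O(\omega)$.

A new organ lies in $U$ if all its samples do. Otherwise it lies outside $U$, unless there is a dependence. So $e^{G_{j+1}(k)-G_j(k)}$ lies between $\langle1-\kappa g(t)\rangle$ and this number plus $\delta_s$. As $g$ is smooth and concave,
$$0\le G_{j+1}(k)-G_j(k)-\phi(y_j(k))\le C\omega.\tag{2}$$
We solve these inequalities for $G_J(0)$.

*Lower bound.* Fix $p\in[0,s]$. By (2) and convexity, $G_{j+1}\ge G_j+pG_j'-\phi^*(p)$ almost everywhere. Let $\bar G_j(x)$ be the mean of $G_j$ over $[x,x+\sqrt J]$. Then $0\le\bar G_j''\le\theta/\sqrt J$, so
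$$\bar G_{j+1}(x)\ge\bar G_j(x+p)-\phi^*(p)-O(J^{-1/2}).$$
Iteration gives $G_J(0)\ge G_0(pJ)-J\phi^*(p)-O(\sqrt J)$.

*Upper bound.* Fix an integer $b\ge s+2C$. Given $j$ and $k\ge b$, put $p=\phi'(y_j(k))$, and let $\xi=\pm b$ have mean $p$. By convexity,
$$G_j(k-b)\ge G_j(k)-by_j(k),\qquad G_j(k+b)\ge G_j(k)+by_j(k)+2C\omega .$$
Since $\mathbb P(\xi=b)\ge1/2$, (2) gives
$$G_{j+1}(k)\le\mathbb E\,G_j(k+\xi)-\phi^*(p).$$

Iterate this along a random walk which starts at $k_0=\lceil J^{2/3}\rceil+b$, with $j$ running down from $J-1$ to 0. Stop the walk if its martingale part falls below $-J^{2/3}$. Until then it stays at or above $b$. By Kolmogorov's inequality it is stopped with probability $O(J^{-1/3})$, and in that case the accumulated right side is at most 0.

Otherwise the walk ends beyond $\bar pJ$, where $\bar p$ is the average of the values $p$ used. Since $G_0$ is nonincreasing and $\phi^*$ is convex, the accumulated right side is then at most $G_0(\bar pJ)-J\phi^*(\bar p)$. The maximum of this expression over $\bar p$ lies in $[-J\theta,0]$. Finally $G_J(0)\le G_J(k_0)+\theta k_0$. We have proved

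**LEMMA 1.** *Uniformly in the field, the weights, $N$ and the law of the $\zeta_i$,*
$$G_J(0)=\max_{0\le p\le s}\{G_0(pJ)-J\phi^*(p)\}+O(J^{2/3}).$$

## 4. Exponential moments of the rank.

Let $J_k$ be the number of distinct points among $k$ uniform draws from $N$ points. Mark each point independently with probability $b\le\kappa$. The probability that no draw is marked is
$$\mathbb E(1-b)^{J_k}=\mathbb E\big(1-\mathrm{Bin}(N,b)/N\big)^k .$$
By Stirling's formula, uniformly in $b$ and $k$,
$$\log\mathbb E(1-b)^{J_k}=\max_{0\le t\le1}\{k\log(1-\kappa t)-ND(\kappa t\|b)\}+O(\log N).\tag{3}$$
Indeed the best marked fraction is at most $b$, and rounding it down to a multiple of $1/N$ costs $O(\log N)$.

Let $I_l(t)$ be the least cost of $l$ steps from 1 to $t$, where $I_0(1)=0$ and $I_0=\infty$ elsewhere. Regard each point of a weighted net as a linear form in the signals of layer 0. We claim that for any given $j$ points of layer $l$,
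$$\log\mathbb E\,q^{-\operatorname{rank}}=\max_t\{-ju(t)-NI_l(t)\}+O(lN^{2/3}).\tag{4}$$

For $l=0$ both sides are $-j\theta$. Assume (4) for $l$, and take the forms of layer $l$ as the $\zeta_i$. To find $G_0(k)$, condition on the sampled points and use (4) with $j=J_k$. As $J_k$ has at most $N+1$ values, the maximum and the expectation may be exchanged at cost $\log(N+1)$. Then (3), with $1-b=e^{-u(t)}$, gives
$$G_0(k)=\max_{t'}\{k\log(1-\kappa t')-NI_{l+1}(t')\}+O(lN^{2/3}+\log N).$$
Insert this in lemma 1 and maximize over $p$ first. The result is (4) for $l+1$, and the errors only add. Since $u(t)=D(0\|\kappa g(t))$, the case $j=N$ is

**LEMMA 2.** *For every $\theta>0$, uniformly in the field and the weights,*
$$\log\mathbb E\,e^{-\theta\operatorname{rank}\Pi_K}=-N\Lambda_K(\theta)+O(KN^{2/3}).$$
*In particular $\Lambda_K$ and $\Lambda$ are concave in $\theta$ and lie between $0$ and $\theta$.*

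To turn these moments into lower bounds for probabilities, we must show that $\Lambda$ has no corner in $(0,\log2]$. This occupies the next two sections.

## 5. Location of a cheapest path.

*The remaining cost.* Let $W_K(t)$ be the least cost of $K$ steps from $t$ to 0, and let $W=\lim W_K$. Thus $\Lambda_K=W_{K+1}(1)$. We claim that, as functions of $u=u(t)$, the $W_K$ and $W$ are concave with slopes in $[0,1]$.

This is clear for $W_1=u$. Suppose it holds for $W_K$. By the convexity of $\phi$, $W_K(t')$ is an infimum of functions $C_p-p\log(1-\kappa t')$ with $0\le p\le s$. By (3), $W_{K+1}$ is then the infimum of
$$C_p-\lim_N N^{-1}\log\mathbb E\,e^{-uJ_{\lfloor pN\rfloor}} .$$
Each of these is concave in $u$ with slopes in $[0,1]$. This proves the claim.

*Existence.* Let $\theta$ range over a compact subinterval of $(0,\infty)$, and take a path attaining $\Lambda_K$. We may suppose that it decreases strictly until it reaches 0. For, keeping only its successive strict minima does not raise the cost, since $g(t)\ge t$ and $D(a\|b)$ increases in $b\ge a$. With $m=1-t_1$ we have
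$$2\kappa^2m^2\le D(\kappa t_1\|\kappa)\le W_K(1)-W_K(t_1)\le\log(1+cm^s).$$
Hence $t_1\le1-\delta$ for a fixed $\delta>0$.

It follows that $g(t_l)\ge(1+\delta)t_l$ for $l\ge1$, so the step after $t_l$ costs at least a constant times $t_l$. All the steps after $t_l$ together cost at most $u(t_l)=O(t_l)$. Therefore $\sum_{i\ge l}t_i=O(t_l)$, which gives $t_l\le C\sigma^l$ with $\sigma<1$, uniformly in $K$.

The nonincreasing paths with $t_1\le1-\delta$ and $t_l\le C\sigma^l$ form a compact set. On it $S$ and $\partial S/\partial\theta$ are continuous, jointly with $\theta$, and the minimum of $S$ is $\Lambda$. Call its minimizers *cheapest paths*. By the envelope theorem, $\Lambda$ is differentiable wherever the cheapest path is unique, and there $\Lambda'=\partial S/\partial\theta$.

*Stationarity.* For the rest of sections 5 and 6 let $\theta\le\log2$, so that $c\le1$. Take a cheapest path. All its terms are positive, because raising the first zero to $x$ changes the cost by $\kappa x\log x+O(x)$. It decreases strictly, because a repeated term could be deleted. Put
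$$a_l=\kappa t_l,\quad b_l=\kappa g(t_{l-1}),\quad \rho_l=\frac{a_l}{b_l},\quad h_l=\log\frac{b_l(1-a_l)}{a_l(1-b_l)},\quad H=\frac{g'}{1-\kappa g}.$$
The equation $\partial S/\partial t_l=0$ reads
$$h_l=(1-\rho_{l+1})H(t_l).\tag{5}$$

As a function of $u$, the quantity $D(a_{l+1}\|1-e^{-u})+W(t_{l+1})$ lies above $W$ and touches it at $u(t_l)$. Its slope there is $1-\rho_{l+1}$. The concavity of $W$ therefore gives $\rho_2\ge\rho_3\ge\cdots$, and also
$$D(\kappa t_1\|\kappa)=W(1)-W(t_1)\le(1-\rho_2)(\theta-u(t_1)),\qquad W(t_1)\ge(1-\rho_2)u(t_1).\tag{6}$$

*The ratios $\rho_l$.* We show that for all $t$,
$$D(\kappa t\|\kappa)+\tfrac89u(t)\ge\tfrac89\theta.\tag{7}$$
By (4) with $l=1$ and $j=\lfloor8N/9\rfloor$, the minimum of the left side is concave in $\theta$, and it is nonnegative. So it suffices to take $\theta=\log2$, and then $s=3$ is the worst case.

This case says that Calkin's constant [3] is at least $8/9$; here is a check. Let $f(m)$ be the difference of the two sides. Then
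$$f'(m)=\frac{3m^2}{1+m^3}\Big(\psi(m)-\frac89\Big),\qquad \psi(m)=\frac{(1+m^3)\operatorname{artanh}m}{3m^2}.$$
The function $\psi$ is convex by its series, and $\psi(0.81)<8/9<\psi(0.82)<0.89$. So $f$ has its minimum at 0, where it vanishes, or in $[0.81,0.82]$. On that interval $f'<0.002$, while $f(0.82)>0.0002$. This proves (7).

From (6) and (7) we get $\rho_l\le1/9$ for $l\ge2$, and $\Lambda(\theta)\ge8\theta/9$.

*The first term.* It is convenient to use $\lambda=t/(1+cm)$, which increases with $t$. Then $\lambda_1=e^{-h_1}$, $m=(1-\lambda)/(1+c\lambda)$, and
$$H=\frac{s(1-\lambda)^{s-1}(1+c\lambda)}{P},\qquad P=\frac{(1+c\lambda)^s+c(1-\lambda)^s}{q}\ge1 .$$
By (5) we have
$$h_l\ge\tfrac89s(1-\lambda_l)^{s-1}\quad\text{whenever }P\le1+c\lambda\text{ at }\lambda=\lambda_l.\tag{8}$$

Let $m(x)=(1-e^{-x})/(1+ce^{-x})$, and write $m=m(h_1)$. Then
$$D(\kappa t_1\|\kappa)=\kappa\int_0^{h_1}(m-m(x))\,dx,\qquad \frac{m(x)}{m}\le\frac{1-e^{-x}}{1-e^{-h_1}}\quad(x\le h_1).$$
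Put $z=cm^s$ and $\chi(h)=1/h-1/(e^h-1)$, a decreasing function. The last display, (5) and (6) give
$$\chi(h_1)\le\frac{D(\kappa t_1\|\kappa)}{\kappa mh_1}\le\frac{(1+z)\log(1+z)}{sz}\le\frac{\min(1+z/2,\ 1.4)}s.\tag{9}$$

Let $s=3$. If $\lambda_1\ge1/3$, then $z\le8/27$, and (9) would give $0.41<\chi(\log3)\le31/81$, which is false. So $\lambda_1<1/3$. Here
$$P=1+3c\lambda^2-c(1-c)\lambda^3,$$
so (8) applies. The function $-\log\lambda-\frac83(1-\lambda)^2$ is convex on $[1/7,1/3]$ and negative at both ends. Hence $\lambda_1<1/7$.

Let $s\ge5$. Since $\chi(3)>0.28$, (9) gives $h_1>3$. Then $h_1\chi(h_1)>0.84$, and so $h_1\ge0.6s$. For $\lambda\le e^{-0.6s}$ we have $P\le1+c(\cosh s\lambda-1)\le1+c\lambda$. By (8), a bound $h_1\ge as$ with $a\ge0.6$ implies
$$h_l\ge\tfrac89(1-4e^{-5a})s\quad\text{for all }l.$$
This improves $a$ from $0.6$ to $0.71$, then to $0.78$, then to $0.8$. It follows that $\rho_l\le2e^{-h_l}\le1/(3s)$. Thus we have

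**LEMMA 3.** *For $0<\theta\le\log2$, every cheapest path lies in the convex set $\mathcal P$ of paths with*
$$0<\lambda(t_1)\le\bar\lambda,\qquad 0<t_{l+1}\le g(t_l)/(3s)\quad(l\ge1),$$
*where $\bar\lambda=1/7$ for $s=3$, and $\bar\lambda=e^{-0.8s}$ for $s\ge5$.*

## 6. Uniqueness of the cheapest path.

We show that the cost is convex on $\mathcal P$. On this set $t_{l+1}\le t_l/3$, and hence $\lambda_{l+1}\le\lambda_l/3$.

Let $S_K$ be the cost when all terms after $t_K$ are replaced by 0. With $\ell=\log\frac{\kappa g}{1-\kappa g}$,
$$S_K=\theta+\sum_{l=1}^K\big\{a_l\log a_l+(1-a_l)\log(1-a_l)+u(t_l)-a_l\,\ell(t_{l-1})\big\}.$$
We have $u'=\kappa H$, $\ell'=H/g$ and $\ell''=(H'+\kappa H^2)/g-\ell'^2$. Put $v=t(1-\kappa t)\le t$, and write the increment of $t_l$ as $\sqrt{v_l}\,z_l$. The second differential of $S_K/\kappa$ is then at least
$$\sum_{l=1}^K\big\{(1-\beta_l+r_l)z_l^2-2\sqrt{r_l}\,z_lz_{l+1}\big\}.\tag{10}$$
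Here $r_l=v_lv_{l+1}\ell'(t_l)^2$, so that $r_K=0$. Also $\beta_l=(1-\rho_{l+1})\beta'+\rho_{l+1}\beta''$, where, at $t_l$,
$$\beta''=\kappa vH^2=\frac{s^2c\lambda(1-\lambda)^{2s-2}}{P^2},\qquad \beta'=-vH'=\frac{s(s-1)q\lambda(1-\lambda)^{s-2}}P-\beta''.$$

We have $H\le s$ and $vH\le g$. These amount to
$$qm^{s-1}\le1+cm^s,\qquad sm^{s-1}(1+cm)\le(1+cm^s)(1+m+\dots+m^{s-1}).$$
Both are linear in $c$ and evident at $c=0$. At $c=1$ they follow from the convexity of $i\mapsto m^i$. Hence $r_l\le\rho_{l+1}H\cdot vH/g\le1/3$.

Next we check that
$$\beta_1\le0.8,\qquad\beta_2\le0.3,\qquad\beta_l\le0.1\quad(l\ge3).\tag{11}$$
For $s\ge5$, both $\beta'$ and $\beta''$ are at most $2s(s-1)\lambda_l\le0.74\cdot3^{1-l}$. For $s=3$ we have $\beta''\le9\lambda(1-\lambda)^4$ and
$$\beta'=6\lambda(1-\lambda)\,\frac{(1+c\lambda)^3-c(1-\lambda)^3/2}{P^2}.$$
By convexity in $c$, the numerator of the fraction is at most $1-c+c(1+9\lambda+3\lambda^2+3\lambda^3)/2$. The denominator is at least $1+5c\lambda^2$. So the fraction is at most $1.08$ for $\lambda\le1/7$, and at most 1 for $\lambda\le1/21$. For $l=1$ this gives $\beta'<0.8$ and $\beta''<0.7$. For $l\ge2$ it gives $\beta_l\le\frac{19}3\lambda_l(1-\lambda_l)$, with $\lambda_2\le1/21$ and $\lambda_3\le1/63$. This proves (11).

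In (10) use $2\sqrt{r_l}\,z_lz_{l+1}\le r_lz_l^2/p_{l+1}+p_{l+1}z_{l+1}^2$, with $p_2=19/30$ and $p_l=5/6$ for $l\ge3$. The coefficients of $z_2^2,z_3^2,\dots$ become nonnegative. That of $z_1^2$ is at least $1/5-11/57>0$, whatever $K$ is.

Letting $K\to\infty$, we see that two cheapest paths with different $t_1$ would have a cheaper midpoint. By (5), $t_1$ determines the whole path. So the cheapest path is unique.

*Two properties of the derivative.* Differentiation of $S$ gives
$$c\Lambda'=\sum_{l\ge1}\Big\{\frac{b_l-a_l}{1-b_l}-a_lh_l\Big\}.$$
By (5) and $tg'\le g$, each $a_lh_l$ is at most the fraction in the next term. Hence $\Lambda'\ge1-t_1>0$.

To see that $\Lambda$ is not linear, let $\kappa\to0$. We use the expansion
$$D(\kappa t\|\kappa g)=\kappa\{t\log(t/g)-t+g\}+\tfrac12\kappa^2(g-t)^2+O(\kappa^3g)\qquad(t\le g),$$
which may be differentiated in $\kappa$. It gives
$$\Lambda-\theta\Lambda'=\tfrac12\kappa^2\Big\{\Lambda/\kappa-\sum_l(g(t_{l-1})-t_l)^2\Big\}+O(\kappa^3).$$
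Evaluate $m,g,g'$ at $t=t_1$. On $\mathcal P$ the sum is at most $m^2+\frac98g^2$. Since $D(\kappa t\|\kappa)=\log(1+cm)-\kappa th_1$, (5) and (6) give $\Lambda/\kappa\ge m+\frac89(g-tg')-O(\kappa)$. Up to $O(\kappa)$, the braces are therefore at least
$$tm+\tfrac89(g-tg')-\tfrac98g^2 .$$
For small $\kappa$ we have $e^{-s}\le t\le1.05\bar\lambda$. The last expression is then at least $t(1-8.5t+15t^2)$ for $s=3$, and at least $t(1-t-\frac98s^2t)$ for $s\ge5$. Both exceed $0.06e^{-s}$. So $\Lambda-\theta\Lambda'>0$ for small $\theta$. By concavity this quantity is nondecreasing in $\theta$. We have proved

**LEMMA 4.** *$\Lambda$ is differentiable at every point of $(0,\log2]$, from both sides. Put*
$$\alpha_0=\Lambda'(0+),\quad\alpha_c=\Lambda'(\log2),\quad\tau_*=\Lambda(\log2),\quad\tau_c=\tau_*-\alpha_c\log2 .$$
*Then $0<\alpha_c<\alpha_0\le1$ and $0<\tau_c<\tau_*$. On $[0,\alpha_0]$ the function $T$ decreases continuously and strictly from $\tau_*$ to $0$. On $[0,\alpha_c]$ it equals $\tau_*-\alpha\log2$.*

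## 7. Survival of differences between patterns.

For later use we work over a prime field $\mathbb F_Q$, with independent uniform nonzero weights. The parity net is the case $Q=2$.

Define the *bias* $\mu(x)$ of a vector as the average, over its coordinates, of 1 for a zero and $-1/(Q-1)$ for a nonzero. Let $A$ be one layer. The coordinates of $Ax$ are independent, and every nontrivial Fourier coefficient of their law is $\mu(x)^s$.

Fix a small $\varepsilon>0$. Call $x$ *balanced* if $|\mu(x)|\le\varepsilon$, and *extreme* if $|\mu(x)|>1-\varepsilon$. The symbol $\varepsilon'$ stands for various quantities which tend to 0 with $\varepsilon$ and do not depend on the numbers $M,K$ below. For large $N$ we have three facts.

(a) If $x$ is balanced, the probability of each value of $Ax$ is within a factor $e^{\varepsilon'N}$ of $Q^{-N}$. If $Q=2$ and $x,y,x+y$ are balanced, the same holds for the pair $(Ax,Ay)$, with $4^{-N}$.

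(b) There are at most $e^{\varepsilon'N}$ extreme vectors of length $N$.

(c) Given $C$, there is an $M$ with two properties. First, for at most three given vectors, the probability that in each of $M+1$ successive layers none is extreme and not all are balanced is at most $e^{-CN}$. Second, a vector which is not extreme is balanced $M$ layers later with probability $1-o(1)$, uniformly.

Fact (a) follows from the Fourier coefficients, and (b) is a binomial estimate. For (c), let $2\eta$ be the minimum of $\mu-\mu^s$ on $[\varepsilon,1-\varepsilon]$. Call a step bad if $|\mu(Ax)-\mu(x)^s|>\eta$ for one of the vectors. By Hoeffding's inequality this has conditional probability at most $6e^{-\eta^2N/2}$. A step which is not bad keeps balanced vectors balanced. It also lowers the largest $|\mu|$ by at least $\eta$, as long as this lies in $(\varepsilon,1-\varepsilon]$. So the first event in (c) requires a bad step in every run of $\lceil1/\eta\rceil$ steps, and both properties follow.

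Now feed a set of at most $Q^{\alpha N}$ balanced vectors to the $n$ input points. Suppose that one of them becomes extreme. Go back from the first such time to the last time at which it was balanced. There are two possibilities.

In the first, it spent more than $M$ layers in between. At a given position in the net, this has probability at most $Q^{\alpha N}e^{-CN}$, and $C$ is at our disposal.

In the second, a balanced vector was made extreme by $BA$, where $A$ is one layer and $B$ is the product of the next $K\le M$ layers. Condition on $B$ and on the layers before $A$. By (a) and (b), for $0<\theta\le\log Q$ the probability is at most
$$\min\big(1,\ e^{\varepsilon'N}Q^{\alpha N-\operatorname{rank}B}\big)\le e^{\varepsilon'N}e^{\theta(\alpha N-\operatorname{rank}B)}.$$
By lemma 2 and $\Lambda_K\ge\Lambda$, its mean is at most $e^{-N(\Lambda(\theta)-\theta\alpha-\varepsilon')}$. It remains to sum over $K$ and over the $L+1$ positions.

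The set may in particular consist of the nonzero words of the Hadamard code of dimension $\lfloor\alpha N\rfloor$. Its coordinates are all the linear forms on the message, and every nonzero word has bias 0. Since the zero vector is extreme, we obtain

**LEMMA 5.** *Let $0<\theta\le\log Q$ and $\tau<\Lambda(\theta)-\theta\alpha$. Take any set of at most $Q^{(\alpha+o(1))N}$ input vectors whose biases tend uniformly to $0$. With high probability none of them is sent to $0$. In particular $\operatorname{rank}\Pi_L\ge\lfloor\alpha N\rfloor$ with high probability.*

## 8. Loss of dimensions.

Dimensions are lost in two ways, according to the size of $\alpha$.

*The case $\alpha_c\le\alpha<\alpha_0$.* Here one narrow stretch of the net is enough. Choose $\theta\in(0,\log2]$ with $\Lambda'(\theta)=\alpha$. By lemma 4 we can take $\eta$ small and then $K$ large, so that
$$|\Lambda_K(\theta\pm\eta)-\Lambda_K(\theta)\mp\eta\alpha|<\eta\varepsilon/2,\qquad\Lambda_K(\theta)<\Lambda(\theta)+\varepsilon .$$
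Reweight the law of $\Pi_K$ by $e^{-\theta\operatorname{rank}\Pi_K}$. Lemma 2 and Markov's inequality show that the rank is then within $\varepsilon N$ of $\alpha N$ with high probability. Undoing the reweighting, we get
$$\mathbb P\big(\operatorname{rank}\Pi_K\le(\alpha+\varepsilon)N\big)\ge e^{-N(T(\alpha)+2\varepsilon)}.$$
If $\tau>T(\alpha)+2\varepsilon$, then with high probability one of $\lfloor L/K\rfloor$ disjoint blocks has so small a rank. This argument holds for any field and weights.

*The case $0<\alpha<\alpha_c$, $Q=2$.* Here many small losses accumulate. By lemma 4 we can fix $\gamma\in(0,1)$, before $\varepsilon$, with
$$\Lambda((1+\gamma)\log2)\ge\tau_*+\gamma\alpha\log2.\tag{12}$$
Take $M$ from (c) with $C=2$. Take $K$ with $\Lambda_K(\log2)<\tau_*+\varepsilon$, and put $L_0=M+1+K$. We claim that for every subspace $V\subset\mathbb F_2^N$ of dimension $\lceil\alpha N\rceil$,
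$$\mathbb P(\Pi_{L_0}\text{ is not one-to-one on }V)\ge e^{-N(T(\alpha)+\varepsilon')}.\tag{13}$$

Call $x\in V$ *regular* if its image is extreme in none of the layers $0,\dots,M$. Let $\mathcal G$ be the event that the following three conditions hold.

1. $\Pi_M$ is one-to-one on $V$.
2. Whenever $x,y,x+y$ are regular, they are balanced together in some layer $i\le M$.
3. At least half of $V$ is balanced in layer $M$.

By (b) and (c), conditions 2 and 3 hold with high probability. If condition 1 fails with probability at least $1/4$, then (13) is true. So we may assume $\mathbb P(\mathcal G)\ge1/2$. On $\mathcal G$, at most $e^{\varepsilon'N}$ vectors are not regular, by (b).

Let $X$ be 0 outside $\mathcal G$. On $\mathcal G$ let it count the regular $x$ with $\Pi_{L_0}x=0$. Apply (a) to $A_{M+1}$, and lemma 2 to the last $K$ layers. This gives
$$\mathbb EX\ge|V|e^{-N(\tau_*+\varepsilon')}.\tag{14}$$

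Let $Y_{x,i}$ count the $y\in V$ such that $x,y,x+y$ are balanced in layer $i$ and $\Pi_{L_0}x=\Pi_{L_0}y=0$. If $x$ is counted by $X$, condition 2 gives $X\le e^{\varepsilon'N}+\sum_iY_{x,i}$. Therefore
$$X^{1+\gamma}\le e^{\varepsilon'N}X+\sum_{x\in V}\sum_{i\le M}Y_{x,i}^\gamma .$$
Condition on all layers except $A_{i+1}$, and put $B=A_{L_0}\cdots A_{i+2}$. By (a),
$$\mathbb P(Y_{x,i}>0)\le e^{\varepsilon'N}2^{-\operatorname{rank}B},\qquad\mathbb EY_{x,i}\le e^{\varepsilon'N}|V|\,4^{-\operatorname{rank}B}.$$
By Hölder's inequality, the conditional mean of $Y_{x,i}^\gamma$ is at most $e^{\varepsilon'N}|V|^\gamma2^{-(1+\gamma)\operatorname{rank}B}$. By lemma 2 and (12), its full mean is at most $e^{-N(\tau_*-\varepsilon')}$.

With (14) this gives $\mathbb EX^{1+\gamma}\le e^{\varepsilon'N}\mathbb EX$. A second use of Hölder's inequality gives
$$\mathbb P(X>0)\ge\mathbb EX\,\big(\mathbb EX/\mathbb EX^{1+\gamma}\big)^{1/\gamma}\ge e^{-\varepsilon'N}\,\mathbb EX .$$
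Since $T(\alpha)=\tau_*-\alpha\log2$, this is (13).

Cut the net into blocks of $L_0$ layers. While the rank is at least $\lceil\alpha N\rceil$, each block lowers it with conditional probability at least the right side of (13). It can be lowered at most $N$ times. Together with the first case this proves

**LEMMA 6.** *Let $0<\alpha<\alpha_0$ and $\tau>T(\alpha)$. For each $\varepsilon>0$, the parity net has $\operatorname{rank}\Pi_L\le(\alpha+\varepsilon)N$ with high probability. If $\alpha\ge\alpha_c$, the same holds for every weighted net.*

## 9. On the admissible number of layers.

It remains to describe the final collapse. Since $s$ is odd, each layer fixes the two constant vectors. An extreme vector becomes constant in one step with probability at least $e^{-\varepsilon'N}$. By (c), (a) and lemma 2, any other vector is sent to 0 within $L_0$ layers with probability at least $e^{-N(\tau_*+\varepsilon')}$. So for $\tau>\tau_*$, a given vector stays nonconstant with doubly exponentially small probability, and we may sum over all $2^N$ vectors.

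Also, a pattern $f$ shares its output exactly when a nonzero member of $f+F$ is sent to 0. Under assumption 2, lemma 5 applies to these vectors. On the other hand, the net has at most $2^{\operatorname{rank}\Pi_L}$ outputs. Lemmas 4, 5 and 6 now give

**THEOREM 1.** *Let assumption 1 hold. For $\tau<\tau_*$ let $R(\tau)$ be the solution of $T(R)=\tau$, with $T$ as in (1). For $\tau\ge\tau_*$ put $R(\tau)=0$.*

(A) *$N^{-1}\operatorname{rank}\Pi_L\to R(\tau)$ in probability. For $\tau_c\le\tau\le\tau_*$ this limit is $(\tau_*-\tau)/\log2$. For $\tau>\tau_*$ the rank is exactly $1$ with high probability.*

(B) *Let $F$ satisfy assumption 2, and let $\tau<T(\alpha)$. Then each $f\in F$ shares its output with another pattern with probability $o(1)$, uniformly in $f$. If $F$ is a linear space, the net is one-to-one on $F$ with high probability.*

(C) *Let $|F|=2^{(\alpha+o(1))N}$ with $\alpha>0$, and let $\tau>T(\alpha)$. Then for some $\delta>0$, with high probability $F$ has at most $e^{-\delta N}|F|$ distinct outputs.*

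In case (B), take any categories on $F$, fixed before the wiring. The best decision from the output then has, in expectation, the same error as the best decision from the input, up to $o(1)$.

Section 5 shows that $\frac89\log2\le\tau_*<\log2$ for every odd $s\ge3$. For illustration only, a numerical solution of (5) with $s=3$ gives
$$\alpha_0\approx0.924,\qquad\alpha_c\approx0.882,\qquad\tau_c\approx0.015,\qquad\tau_*\approx0.627 .$$
So with three input lines the net collapses to one bit at depth about $1.87^N$.

## 10. Parity organs compared with other organs.

We finally ask whether the loss is due to the parity function or to the wiring. Let $C_L$ be the greatest number of point-disjoint directed routes from layer 0 to layer $L$. By Menger's theorem, some $C_L$ points meet all routes, and their signals determine the output. So no choice of Boolean organs gives more than $2^{C_L}$ outputs, even if it is made after seeing the wiring. Organs which copy signals along the disjoint routes attain this number.

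For the same reason, every weighted net has rank at most $C_L$. Equality holds when the weights are independent indeterminates, as one sees by setting them to 1 on the routes and to 0 elsewhere. This is a standard fact of network coding [13].

Let $\tau\le\tau_c$, so that $R(\tau)\ge\alpha_c$. Apply lemma 6 with indeterminate weights and with $\alpha$ slightly above $R(\tau)$. It gives $C_L\le(R(\tau)+\varepsilon)N$ with high probability. Theorem 1 gives the matching lower bound.

Let $\tau_c<\tau\le\tau_*$, so that $R(\tau)<\alpha_c$. At $\theta=\log2$, the function $\Lambda(\theta)-\theta R(\tau)$ equals $\tau$ and has positive derivative. Hence $\Lambda(\theta)-\theta\alpha>\tau$ for some $\theta\in(\log2,\log3)$ and some $\alpha>R(\tau)$. Lemma 5 with $Q=3$ gives $C_L\ge\lfloor\alpha N\rfloor$ with high probability. Thus we have

**THEOREM 2.** *Let assumption 1 hold. If $\tau\le\tau_c$, then $C_L/N\to R(\tau)$ in probability. Parity organs then transmit, up to $o(N)$, as many bits as any Boolean organs on the same wiring. If $\tau_c<\tau\le\tau_*$, then for some $\delta>0$ the best organs transmit at least $\delta N$ more bits than parity organs, with high probability.*

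## REFERENCES

[1] Horibe, Y., The random net which has basic organs realizing parity Boolean functions. Kōdai Math. Sem. Rep.

[2] Coja-Oghlan, A., A. A. Ergür, P. Gao, S. Hetterich and M. Rolvien, The rank of sparse random matrices. arXiv:1906.05757.

[3] Calkin, N. J., Dependent sets of constant weight binary vectors. Combin. Probab. Comput. 6 (1997).

[4] Darling, R. W. R., M. D. Penrose, A. R. Wade and S. L. Zabell, Rank deficiency in sparse random GF[2] matrices. arXiv:1211.5455.

[5] Bollobás, B., G. Grimmett and S. Janson, The random-cluster model on the complete graph. Probab. Theory Related Fields 104 (1996).

[6] Mora, T., and O. Rivoire, Statistical mechanics of error exponents for error-correcting codes. arXiv:cond-mat/0606696.

[7] Nguyen, H. H., and R. Van Peski, Rank fluctuations of matrix products and a moment method for growing groups. arXiv:2409.03099.

[8] Makur, A., E. Mossel and Y. Polyanskiy, Broadcasting on random directed acyclic graphs. IEEE Trans. Inform. Theory 66 (2020).

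[9] Montanari, A., Estimating random variables from random sparse observations. European Trans. Telecommun. 19 (2008).

[10] Barbier, J., C. L. Chan and N. Macris, Adaptive path interpolation for sparse systems: application to a simple censored block model. Proc. IEEE ISIT (2018).

[11] Mourrat, J.-C., Hamilton–Jacobi equations for mean-field disordered systems. Ann. H. Lebesgue 4 (2021).

[12] Gallager, R. G., A simple derivation of the coding theorem and some applications. IEEE Trans. Inform. Theory 11 (1965).

[13] Koetter, R., and M. Médard, An algebraic approach to network coding. IEEE/ACM Trans. Networking 11 (2003).
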